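\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}

\title{Multi-agent deployment under a speed limit:\\
polynomial error growth for generic symmetric\\ velocity constraints in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ring of $N$ first-order agents can be deployed onto a closed curve in 3D by diffusive coupling and the delayed broadcast of one leader. The PDE-based design of this protocol prescribes a decay rate that does not involve $N$. We ask what remains of this scalability when each commanded velocity is replaced by the nearest point of a fixed, centrally symmetric convex body $U$. For an open and dense class of bodies, which contains sets arbitrarily close to a ball or a cube, it fails polynomially. For any fixed gains and all large $N$, some initial errors of size at most $N^{-\alpha}$ grow to size $N^{\alpha}$. The exponent $\alpha>0$ depends only on $U$ and is not computed. For every strictly convex $U$, the worst-case deployment time from bounded errors tends to infinity with $N$. If the diffusion is large and the delay is small relative to the leader gain, the agents nevertheless converge globally for every $U$. The worst-case time is then of exact order $\sqrt{\log N}$ for a ball, and it is bounded for a box.
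\end{abstract}

\section{Introduction}

A large multi-agent system with nearest-neighbor coupling can be viewed as a discretized partial differential equation (PDE). Controllers designed from this viewpoint deploy agents onto curves and surfaces with very few leaders \cite{Frihauf,Qi,WeiAut,Terushkin,Selivanov}. Their attraction is scalability: one design, with one performance guarantee, is meant to serve every large number $N$ of agents.

Our starting point is the protocol of Wei, Fridman, Selivanov and Johansson \cite{Wei} for closed curves in 3D. Each agent measures its displacement from its two neighbors, and one leader broadcasts its absolute error over a network with delay. The closed loop is modeled by a delayed heat equation, and any decay rate is achieved if the delay is small enough. However, the gain between neighbors is of order $N^2$. An irregular initial error of size $R$ therefore produces velocity commands of order $N^2R$, and the speed limits of the agents become active. We determine how the deployment time depends on $N$ when every agent applies the feasible velocity closest to its command.

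Several lines of work are related to this question. Convergence of saturated consensus protocols on a given graph is studied in \cite{Li}. Signum protocols, which arise as their high-gain limits, are studied in \cite{Cortes,WeiSign}; the paper \cite{WeiSign} treats both the direction-preserving and the componentwise signum. Upper bounds on the time needed to straighten a chain of speed-limited robots are given in \cite{Degener}, for a rule based on angle bisectors. A square root of a logarithm governs the path length of quadratic gradient flows \cite{Gupta}, where the lower bound needs a growing dimension. High-order linear consensus can lose stability as $N$ grows \cite{Tegling}. In the present paper the agents are identical integrators, the dimension is three, and the coupling is symmetric.

The main contribution is that, for an open and dense class of centrally symmetric convex velocity sets, the speed limit amplifies errors by a power of $N$ (Theorem~\ref{th:poly}). No fixed choice of gains prevents this. We also show that no strictly convex symmetric set gives a worst-case deployment time bounded in $N$, and that for the ball this time is at least of order $\sqrt{\log N}$ (Theorem~\ref{th:slow}). These lower bounds come from one construction. A group of agents that has not yet gathered hardly reacts to the rest of the formation, while a gathered group moves like a single agent, so maneuvers of groups can be nested. For comparison we prove upper bounds, under explicit conditions on the gains and the delay (Theorem~\ref{th:upper}). They are of order $N$ for every symmetric set, $\sqrt{\log N}$ for the ball, and $1$ for a box.

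Section~\ref{s:pre} collects basic facts on signum flows, and Section~\ref{s:prob} states the problem. Section~\ref{s:high} treats infinite coupling gain without a leader. Section~\ref{s:net} proves the main theorems for the protocol with finite gains, a leader and delay. An explicit velocity set is given in Section~\ref{s:ex}, and Section~\ref{s:con} concludes.

\textbf{Notations.} The Euclidean norm is $|\cdot|$, and $\BB_r$ is the closed ball of radius $r$ about $0$ in $\R^3$. For a configuration $x=(x_i)$ on a path or a ring with $\ell$ edges, put $\|x\|=\max_i|x_i|$ and
\[
\Delta x_i=\sum_{j\sim i}(x_j-x_i),\qquad E(x)=\sum_{\text{edges }ij}|x_i-x_j|^2,\qquad \diam x=\max_{i,j}|x_i-x_j|\le\sqrt{\ell E(x)}.
\]
We write $s_+=\max\{s,0\}$ and $\ln^+s=(\ln s)_+$. Differential relations hold almost everywhere.

\section{Preliminaries}\label{s:pre}

A \emph{speed set} is a compact convex set $U\subset\R^3$ with nonempty interior and $U=-U$. After a change of the length unit we may assume
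\begin{equation}\label{e:mu}
\BB_\mu\subset U\subset\BB_1,\qquad 0<\mu\le1 .
\end{equation}
The letter $C$ denotes constants that depend only on $\mu$ and may change from line to line. The support function $H(w)=\max_{u\in U}w\cdot u$ satisfies $\mu|w|\le H(w)\le|w|$. Its set of maximizers is $\partial H(w)$; in particular $\partial H(0)=U$.

For $w\ne0$, the set $\{u\in U: w\cdot u\ge(1-s)H(w)\}$ is a \emph{cap of depth $s$}. A \emph{modulus} of $U$ is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(s)\ge\sqrt s$ and all caps of depth $s$ have diameter at most $\omega(s)$. Concavity gives $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$. For $\BB_1$ we take $\omega(s)=3\sqrt s$. If $U$ is strictly convex, compactness allows us to take $\omega(0)=0$. If $\omega_0$ is a modulus of $U_0$ and
\begin{equation}\label{e:near}
(1-\kappa)U_0\subset U\subset U_0,
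\end{equation}
then $\omega_0(s+\kappa)$ is a modulus of $U$.

We shall use the \emph{signum flow}
\begin{equation}\label{e:flow}
\dot x_i\in\partial H(\Delta x_i).
\end{equation}
Its right-hand side is bounded and upper semicontinuous, with compact convex values. Hence global solutions exist from every initial state, also when the edges carry weights \cite{Aubin}. Uniqueness will not be needed. A Lipschitz trajectory $y$ is \emph{admissible} if $\dot y_i\in U$ for all $i$. Its \emph{defect} is
\[
D_y=\Phi(y)-\sum_i\Delta y_i\cdot\dot y_i\ge0,\qquad\text{where}\quad\Phi(y)=\sum_iH(\Delta y_i).
\]
The solutions of \eqref{e:flow} are the admissible trajectories with zero defect. The next lemma contains the usual estimates for subgradient flows, cf.\ \cite{Brezis}.

\begin{lemma}\label{l:basic}
On a path or ring with $\ell$ edges, let $x$ solve \eqref{e:flow} and let $y$ be admissible.
\begin{itemize}
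\item[(i)] $\frac{d}{dt}E(y)=-2\Phi(y)+2D_y$ and $\mu^2E(y)\le\ell\,\Phi(y)^2$.
\item[(ii)] $E(x)$ and $\Phi(x)$ are nonincreasing. All $x_i$ coincide at a finite first time $T(x)$, and
\begin{equation}\label{e:rest}
\mu\,(T(x)-t)\le\sqrt{\ell E(x(t))}\le\ell\,\Phi(x(t))/\mu .
\end{equation}
\item[(iii)] $E(x(t)-y(t))\le E(x(0)-y(0))+2\int_0^tD_y$.
\item[(iv)] If $\dot y_i\in\partial H(\Delta y_i+f_i)$, then $D_y\le2\sum_i|f_i|$.
\end{itemize}
\end{lemma}

\begin{proof}
Summation by parts gives the identity in (i). It also gives $E(y)=-\sum_i\Delta y_i\cdot(y_i-y_j)\le\mu^{-1}\Phi(y)\sqrt{\ell E(y)}$ for any $j$. It follows that $\frac d{dt}\sqrt{\ell E(x)}\le-\mu$ while $E(x)>0$, which proves \eqref{e:rest}. The function $s\mapsto H(\Delta x_i(s))-\dot x_i(t)\cdot\Delta x_i(s)$ is nonnegative and vanishes at $s=t$. Therefore
\begin{equation}\label{e:chain}
\tfrac{d}{dt}H(\Delta x_i)=\dot x_i\cdot\Delta\dot x_i ,
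\end{equation}
and $\frac d{dt}\Phi(x)=-E(\dot x)\le0$. For (iii), note that
\[
\tfrac12\tfrac d{dt}E(x-y)=-\sum_i\Delta x_i\cdot(\dot x_i-\dot y_i)+\sum_i\Delta y_i\cdot(\dot x_i-\dot y_i)\le0+D_y .
\]
Finally, (iv) follows from $H(\Delta y_i)\le H(\Delta y_i+f_i)+|f_i|\le\Delta y_i\cdot\dot y_i+2|f_i|$.
\end{proof}

A \emph{block} of length $\ell\ge1$ is a solution $x$ of \eqref{e:flow} on the path $0,\dots,\ell$ that stays at rest after its \emph{meeting time} $T(x)$. The final position $p(x)$ is its \emph{meeting point}. We use four elementary constructions.
\begin{itemize}
\item Blocks can be translated. They can also be dilated by $x\mapsto\lambda x(\cdot/\lambda)$, which multiplies $T$ and $p$ by $\lambda$.
\item A block can be made longer by appending agents that copy an end agent.
\item An initially affine stretch of $n$ edges can be kept affine. To see this, solve \eqref{e:flow} with the stretch replaced by one edge of weight $1/n$, and interpolate. The inner agents have $\Delta x_i=0$, and their velocities lie in $U$ by convexity.
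\item Any two points are the initial state of a block of length one that meets at their midpoint, because $U=-U$. We call it a \emph{pair}.
\end{itemize}

\section{Problem formulation}\label{s:prob}

Let $\gamma:[0,2\pi]\to\R^3$ be a closed curve, let $N\ge3$, and put $h=2\pi/N$. Agent $i$ of the ring has position $\gamma(ih)+e_i$, and $o$ is the index of the leader. Let $\sigma(u)$ be the point of $U$ nearest to $u$. With this limiter, the protocol of \cite{Wei} has the error dynamics
\begin{equation}\label{e:sys}
\dot e_i=\sigma(u_i),\qquad u_i=b\,\Delta e_i-Ke_o(t-\tau(t)),\qquad b=\frac a{h^2}=\frac{aN^2}{4\pi^2}.
\end{equation}
Here $a,K>0$, the delay $\tau(t)\in[0,\tau_M]$ is measurable, and $e(t)=e(0)$ for $t<0$. Since $\sigma$ is Lipschitz and bounded, there is a unique global solution. For a ball, $\sigma$ shortens the command and keeps its direction. For a rectangular box, $\sigma$ clips each coordinate.

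The \emph{deployment time} $T_N(R,\eps)$ is the infimum of all $T\ge0$ such that, for every delay function, $\|e(0)\|\le R$ implies $\|e(t)\|\le\eps$ for all $t\ge T$. Under \eqref{e:mu} no controller can do better than $R-\eps$, and agents that knew their own errors would need at most $R/\mu$. We ask whether $T_N$ stays bounded as $N\to\infty$.

The vector $u-\sigma(u)$ lies in the normal cone of $U$ at $\sigma(u)$, that is, $\sigma(u)\in\partial H(u-\sigma(u))$. Thus, if $\|e(0)\|\le R$,
\begin{equation}\label{e:forced}
\dot e_i\in\partial H(\Delta e_i+f_i),\qquad |f_i(t)|\le\frac{1+K(R+t)}b .
\end{equation}
This connects \eqref{e:sys} with the signum flow.

Polynomial growth will follow from the condition
\begin{itemize}
\item[(P)] For no plane through the origin does the orthogonal projection of $U$ onto that plane lie in $U$.
\end{itemize}
It excludes the invariant half-spaces on which maximum principles for parabolic systems are based \cite{CCS}.

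\begin{lemma}\label{l:dense}
The strictly convex sets satisfying (P) are dense among all speed sets in the Hausdorff metric.
\end{lemma}

\begin{proof}
Any speed set is approximated by polytopes $\{\max_j|a_j\cdot u|\le1\}$. It is therefore approximated by sets $\{G\le1\}$, where $G=\sum_j(a_j\cdot u)^{2n}+\eps|u|^{2n}$ and $n\ge2$. This form, and every nearby form of degree $2n$, has a positive definite Hessian away from $0$. If the projection onto $\theta^\perp$ maps $\{G\le1\}$ into itself, then $G(u+s\theta)\ge G(u)$ for $u\perp\theta$ and $s\in\R$. Hence $\theta\cdot\nabla G=0$ on $\theta^\perp$. For fixed $\theta$ these are $2n\ge4$ independent linear conditions on $G$. Since $\theta$ ranges over a two-dimensional sphere, the forms that violate (P) have measure zero.
\end{proof}

\begin{remark}
A set with a mirror plane violates (P). The planar analogue of (P) never holds, since a symmetric convex body projects into itself on the line through a farthest point. The third dimension is thus essential for our amplification argument.
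\end{remark}

\section{High-gain deployment}\label{s:high}

\subsection{Comparison and composition of blocks}

Lemma~\ref{l:basic}(iii) compares the shapes of two trajectories but says nothing about a common translation. The next lemma controls the translation. We say that a block $x$ of length $\ell$ has \emph{roughness at most $q$}, where $q\ge1$, if
\[
\ell E(x(t))\le(2+2/t)^q\qquad\text{for all }t>0 .
\]
This holds whenever $\ell E(x(0))\le2^q$.

\begin{lemma}\label{l:shadow}
Let $x$ be a block of length $\ell$ and roughness at most $q$, with $T=T(x)\le B$ and $B\ge2$. Let $y$ be admissible, and let $\ell E(x-y)\le\zeta^2$ on $[0,T]$ for some $\zeta>0$. Then
\begin{equation}\label{e:shadow}
\|x(T)-y(T)\|\le\|x(0)-y(0)\|+CB\,\omega(q\zeta^{1/4}).
\end{equation}
Suppose also that $y$ is a block, for $U$ or for a speed set between $\BB_\mu$ and $U$. Then $|p(x)-p(y)|+|T(x)-T(y)|$ is at most $2\zeta/\mu$ plus the right-hand side of \eqref{e:shadow}.
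\end{lemma}

\begin{proof}
For $\zeta\ge1$, \eqref{e:shadow} follows from the speed bound. Let $\zeta<1$, put $s=\sqrt\zeta$, and write $\Phi(t)=\Phi(x(t))$. Fix an interval $[t,t+s]\subset[s,T-s]$. Let $v_i,v_i'\in U$ be the mean velocities of $x_i,y_i$ on it, and let $w=\frac12(\Delta x(t)+\Delta x(t+s))$. We have
\[
2s\sum_iw_i\cdot v_i=E(x(t))-E(x(t+s))=2\int_t^{t+s}\Phi .
\]
Since $\Phi$ is nonincreasing and $H$ is convex,
\[
0<\Phi(t+s)\le\sum_iw_i\cdot v_i\le S:=\sum_iH(w_i)\le\Phi(t).
\]
Moreover, $\sum_iw_i=0$ and $\diam(v-v')\le2\zeta/s=2s$. Hence $|\sum_iw_i\cdot(v_i-v_i')|\le2sS/\mu$.

For $w_i\ne0$ consider the sum of the two nonnegative depths $1-w_i\cdot v_i/H(w_i)$ and $1-w_i\cdot v'_i/H(w_i)$. Its average with the weights $H(w_i)/S$ is at most
\[
X=2\ln\frac{\Phi(t)}{\Phi(t+s)}+\frac{2s}\mu .
\]
So for some $i$ the vectors $v_i,v'_i$ lie in a common cap of depth $X$. This gives $\|v-v'\|\le\omega(X)+2s$.

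Up to a set of measure $3s$, the interval $[0,T]$ is covered by at most $B/s$ nonoverlapping intervals of this kind. Let $X_k$ be their values of $X$. If there are any, then $\Phi(s)\le E(x(s/2))/s\le(6/s)^q/(\ell s)$, and $\Phi(T-s)\ge\mu^2s/\ell$ by \eqref{e:rest}. Therefore
\[
\frac sB\sum_kX_k\le2(q+2)s\ln\frac6{\mu s}+\frac{2s}\mu\le Cq\sqrt s .
\]
By concavity of $\omega$, the increase of $\|x-y\|$ over $[0,T]$ is at most $6s+2Bs+B\omega(Cq\sqrt s)$. This proves \eqref{e:shadow}.

For the last claim, apply \eqref{e:rest} at the earlier of the two meeting times. It gives $|T(x)-T(y)|\le\zeta/\mu$, and so $y$ moves by at most $\zeta/\mu$ after time $T$.
\end{proof}

Let $x^0,\dots,x^M$ be blocks of length $\ell$, and let $Q\ge2$ be an integer. On the path of length $\ell'=(MQ+1)\ell$, place $x^k(0)$ on the vertices $kQ\ell,\dots,kQ\ell+\ell$. Join these groups by affine links. A block with this initial state, whose links remain affine, is a \emph{$Q$-composition} of $x^0,\dots,x^M$.

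\begin{lemma}\label{l:comp}
Let $y$ be such a $Q$-composition. Assume that $T(x^k)\le T$ for all $k$, and that $M$, $T$ and all $\|x^k(0)\|$ are at most $B$, where $B\ge2$.
\begin{itemize}
\item[(a)] For all $t\ge0$, we have $\ell'E(y(t))\le B^C\big(1+Q\max_k\ell E(x^k(t))\big)$.
\item[(b)] Every block $z$ of length $M$ with $z_k(0)=y_{kQ\ell}(T)$ satisfies
\begin{equation}\label{e:comp}
|p(y)-p(z)|+\big|(T(y)-T)_+-T(z)\big|\le B^C\omega(Q^{-1/16}).
\end{equation}
\item[(c)] If $T(x^k)=T$ and $x^k$ has roughness at most $q$, then $|y_{kQ\ell}(T)-p(x^k)|\le B^C\omega(qQ^{-1/16})$.
\item[(d)] Let the assumption of (c) hold for all $k$. Then for every block $z$ with $z_k(0)=p(x^k)$, the left-hand side of \eqref{e:comp} is at most $B^C\Omega(qQ^{-1/16})$, where $\Omega(s)=\omega(\omega(s)^{1/4})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y^k$ be the restriction of $y$ to group $k$. On $[0,T+1]$ we have $\|y\|\le2B+1$, so each link edge has length at most $10B/(Q\ell)$. By Lemma~\ref{l:basic}(iii) and (iv), on this interval
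\begin{equation}\label{e:group}
D_{y^k}\le\frac{40B}{Q\ell},\qquad \ell E(x^k-y^k)\le\frac{CB^2}Q .
\end{equation}
The links have total energy at most $B^C/(Q\ell)$. This proves (a) for $t\le T$, and monotonicity of $E(y)$ proves it for $t\ge T$. Part (c) follows from \eqref{e:group} and Lemma~\ref{l:shadow}.

To prove (b), note that $E(x^k(T))=0$. Then \eqref{e:group} and Lemma~\ref{l:basic}(i) give $\int_T^{T+1}\sum_k\Phi(y^k)\le B^C/(Q\ell)$. Hence there is $t_1\in[T,T+Q^{-1/4}]$ with
\[
\sum_k\Phi(y^k(t_1))\le B^CQ^{-3/4}/\ell,\qquad\text{and so}\qquad\sum_kE(y^k(t_1))\le B^CQ^{-3/2}/\ell .
\]
Place $z_k$ at vertex $kQ\ell$, interpolate affinely, and extend by a constant over the last $\ell$ edges. The result $\hat z$ is a block with the same meeting time and point as $z$. It satisfies $\ell'E(\hat z(0))\le B^C$, so its meeting time and roughness are at most $B^C$.

Consider the difference $y(t_1)-\hat z(0)$. The edges of $\hat z(0)$ have length at most $4B/(Q\ell)$. On the groups, the difference therefore has size at most $B^CQ^{-1/4}$ and energy at most $B^CQ^{-3/2}/\ell$. On the links it is affine, so the same two bounds hold there. Thus $\ell'E(y(t_1)-\hat z(0))\le B^CQ^{-1/2}$. By Lemma~\ref{l:basic}(iii), we may apply Lemma~\ref{l:shadow} to $\hat z$ and $y(t_1+\cdot)$ with $\zeta=B^CQ^{-1/4}$. This proves (b).

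The same two lemmas apply to two blocks of length $M$ whose initial states lie in $\BB_{2B}$ and differ by $d$. They show that the meeting times and points differ by at most $B^C\omega(d^{1/4})$. Together with (b) and (c), this proves (d).
\end{proof}

\subsection{Amplification}

We first show that under (P) agents can meet outside the ball in which they start, and that this is possible in every direction.

\begin{lemma}\label{l:amp}
Let $U$ be strictly convex and satisfy (P). There are $M\ge1$, $\eta>0$ and $\lambda\in(1,2)$ such that every $p\in\BB_\lambda$ is the meeting point of a block of length $M$ that starts in $\BB_1$ and meets at time $\eta$.
\end{lemma}

\begin{proof}
For $w\ne0$ the set $\partial H(w)$ is a single point $\nu(w)$. The map $\nu$ is odd and continuous. Fix a unit vector $\theta$. If $\theta\cdot\nu(w)=0$ for all $w\perp\theta$, then the section $U\cap\theta^\perp$ has the same support function as the projection of $U$ onto $\theta^\perp$. This contradicts (P). So there is $w\perp\theta$ with $2c:=\theta\cdot\nu(w)>0$.

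Let $x^0$ be the block of length one that rests at $-\Lambda w$. Let $x^1$ be the pair started at $(w,-w)$, and put $T=T(x^1)>0$. Take a $Q$-composition $y$ in which agent $0$ copies agent $1$. It starts in $\theta^\perp$. On $[0,T]$ the vector $(Q-1)\Delta y_1=y_Q-y_1$ is within $|w|+2T$ of $\Lambda w$. Fix $\Lambda$ so large that this implies $\theta\cdot\dot y_1\ge c$. Then $\theta\cdot y_0(T)\ge cT$. By Lemma~\ref{l:comp}(c), $y_Q(T)\to0$ as $Q\to\infty$. By Lemma~\ref{l:comp}(b), the distance from $p(y)$ to the midpoint of $y_0(T)$ and $y_Q(T)$ tends to zero. Hence $\theta\cdot p(y)>0$ for large $Q$.

After a translation and a dilation we obtain a block $z$ with $p(z)=0$, $T(z)=1$ and $\theta\cdot z_k(0)<0$ for all $k$. The last condition is open in $\theta$, so finitely many such blocks serve all $\theta$. Extend them to a common length $M$. There are then $0<c_0\le c_1$ such that, for each $\theta$, one of these blocks has $\theta\cdot z_k(0)\le-c_0$ and $|z_k(0)|\le c_1$ for all $k$.

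Put $\eta=c_0/c_1^2$ and $\lambda=1+c_0\eta/2$. For $p=\rho\theta$ with $0\le\rho\le\lambda$, take the block $p+\eta z(\cdot/\eta)$. Then
\[
|p+\eta z_k(0)|^2\le\rho^2-2c_0\eta\rho+c_0\eta\le1 .
\]
The last inequality holds at $\rho=0$ and at $\rho=\lambda$, hence in between by convexity.
\end{proof}

To obtain a power law, each repetition of this step must multiply the length by a fixed constant. The composition errors then do not tend to zero, and we have to keep them from accumulating. We do so by inserting averaging steps.

\begin{theorem}\label{th:blocks}
Let $U_0\subset\BB_1$ be a strictly convex speed set satisfying (P). There are $r,\kappa,\beta\in(0,1)$ and integers $q,L\ge2$ with the following property. For every speed set $U$ satisfying \eqref{e:near} and every integer $g\ge0$, there is a block $x$ of length $L^g$ and roughness at most $q$ such that
\[
\|x(0)\|\le2\beta^g,\qquad T(x)=1,\qquad|p(x)|\ge r .
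\]
\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Choose $\mu$ with $\BB_{2\mu}\subset U_0$, and let $\kappa\le1/2$, so that $U$ satisfies \eqref{e:mu}. Take $M,\eta,\lambda$ from Lemma~\ref{l:amp} for $U_0$. Choose $0<r\le\mu/64$ with $1+\eta r\le\sqrt\lambda$, and put
\[
\eps_j=\Big(\frac34\Big)^j\frac{(\sqrt\lambda-1)r}4,\qquad r_j=r+4\eps_j,\qquad\eps_*=\min\Big\{\eps_0,\frac{\eta r}2\Big\},\qquad\beta=\frac1{1+\eta r/2}.
\]
Note that $r_0=\sqrt\lambda\,r$ and $r_{j+1}=r_j-\eps_j$.

By dilation, each $p\in\BB_{\lambda r}$ is the meeting point of a $U_0$-block $z^p$ of length $M$ that starts in $\BB_r$ and meets at time $\eta r$. Let $z$ be a $U$-block with $\|z(0)-z^p(0)\|\le\eps_m$. It is $U_0$-admissible, and its $U_0$-defect is at most $\kappa\sum_k|\Delta z_k|$. By Lemma~\ref{l:basic}(iii), $E(z^p-z)=O(\eps_m^2+\kappa)$ on $[0,\eta r]$, uniformly in $p$. Lemma~\ref{l:shadow} for $U_0$ therefore lets us fix $m$ such that, for all small $\kappa$,
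\begin{equation}\label{e:robust}
|p(z)-p|+|T(z)-\eta r|\le\eps_*/2 .
\end{equation}

We shall use Lemma~\ref{l:comp} with $T=1$, $B=\max\{M,2\}$, $Q=q^{17}$ and the modulus $\omega_0(\cdot+\kappa)$. For small $\kappa$ and all large $q$, the error in part (d) is at most
\begin{equation}\label{e:tol}
\min\{\eps_m/8,\ \eps_*/2\}.
\end{equation}
Fix such a $\kappa$. Let $C_1\ge1$ be the constant $B^C$ in part (a). Take $q\ge4$ so large that, in addition,
\begin{equation}\label{e:q}
(2C_1Q)^mq\le2^q,\qquad C_1\big(1+Q(2C_1Q)^mq\,\beta^q\big)\le q .
\end{equation}
This is possible because $Q$ is polynomial in $q$.

\emph{Step 2: the operation.} We work with families of $U$-blocks that have a common length $\ell$, start in $\BB_2$, meet at time $1$, and satisfy
\begin{equation}\label{e:Gamma}
\ell E(x(t))\le\Gamma t^{-q}\quad(0<t\le1),\qquad1\le\Gamma\le2^q .
\end{equation}
Such blocks have roughness at most $q$. A family is \emph{$j$-dense} if every point of $\BB_{r_j}$ is within $\eps_j$ of the meeting point of a member.

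New blocks are made by forming a $Q$-composition $y$ of members and dilating it by $1/T(y)$. We shall always have $T(y)>1$. The bound on the initial states is then divided by $T(y)$. By Lemma~\ref{l:comp}(a), the new block satisfies the first inequality in \eqref{e:Gamma} with
\begin{equation}\label{e:Gnew}
\Gamma'=C_1\big(1+Q\Gamma\,T(y)^{-q}\big)\le2C_1Q\Gamma .
\end{equation}

\emph{Step 3: averaging.} For $j<m$, a $j$-dense family yields a $(j+1)$-dense family of length $(Q+1)\ell$. Let $\xi\in\BB_{r_{j+1}}$, and choose a member whose meeting point $p^0$ is within $\eps_j$ of $\xi$. If $|p^0-\xi|\le\eps_{j+1}$, we only extend this member to the new length, which multiplies $\Gamma$ by $Q+1$.

Otherwise choose a member whose meeting point $p^1$ is within $\eps_j$ of $2\xi-p^0\in\BB_{r_j}$. The midpoint of $p^0$ and $p^1$ is within $\eps_j/2$ of $\xi$, and $\eps_j/2\le|p^0-p^1|\le3\eps_j$. By the speed bound and \eqref{e:rest}, the pair $(p^0,p^1)$ meets at a time in $[\eps_j/4,3\eps_j/\mu]$. By \eqref{e:tol}, the composition $y$ of the two members satisfies
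\[
1<T(y)\le1+4\eps_j/\mu,\qquad|p(y)-\xi|\le5\eps_j/8,\qquad|p(y)|\le2r .
\]
The dilation moves the meeting point by at most $8r\eps_j/\mu\le\eps_j/8$. The new meeting point is therefore within $\eps_{j+1}$ of $\xi$.

\emph{Step 4: amplification.} An $m$-dense family yields a $0$-dense family of length $(MQ+1)\ell$. Let $\xi\in\BB_{r_0}$ and $p=(1+\eta r)\xi\in\BB_{\lambda r}$. Compose members whose meeting points are within $\eps_m$ of $z_0^p(0),\dots,z_M^p(0)$. By \eqref{e:robust} and \eqref{e:tol},
\[
|p(y)-(1+\eta r)\xi|+|T(y)-1-\eta r|\le\eps_* .
\]
Hence $T(y)\ge1/\beta$ and $|p(y)/T(y)-\xi|\le\eps_0$.

\emph{Step 5: iteration.} Start with the translates of one pair with meeting time $1$, whose meeting points fill $\BB_{r_0}$. This family is $0$-dense and satisfies \eqref{e:Gamma} with $\Gamma=q$. One cycle consists of $m$ averaging steps and one amplification step. By \eqref{e:q} and \eqref{e:Gnew}, we have $\Gamma\le2^q$ during the cycle, and we can take $\Gamma=q$ at its end. So the cycle can be repeated with the same constants.

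Each cycle multiplies the length by $L=(Q+1)^m(MQ+1)$ and the bound on the initial states by $\beta$. After $g$ cycles the family is again $0$-dense, so it has a member with $|p(x)|\ge r_0-\eps_0\ge r$.
\end{proof}

\subsection{Slow meeting}

Without (P), blocks can still be slow. A unit step perpendicular to the position vector takes a time of order one but increases the squared radius by only one. This is the strategy in Spencer's balancing game \cite{Spencer}; see also \cite{Kohn}. We use it backward in time.

\begin{lemma}\label{l:game}
Let $U$ be strictly convex. For every $p\in\R^3$, integer $g\ge0$ and $\eps>0$, there is a block with $p(x)=p$, $T(x)=g$ and $\|x(0)\|\le\sqrt{|p|^2+g}+\eps$.
\end{lemma}

\begin{proof}
For $g=0$ take a block at rest. Assume the claim for $g$. By dilation, there is $v\perp p$ such that a pair started at $p\pm v$ meets at time $1$. The speed bound gives $|v|\le1$, so $|p\pm v|^2\le|p|^2+1$. Take the blocks for $p\pm v$, $g$ and $\eps/2$, extend them to a common length, and compose them. By Lemma~\ref{l:comp}(d), the meeting point and time tend to $p$ and $g+1$ as $Q\to\infty$. For large $Q$, a dilation and a translation close to the identity remove the errors.
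\end{proof}

For the ball we want $g$ to be of order $\log\ell$. A composition with the required accuracy multiplies the length by a power of $g$, so each composition must gain a time of order $\log g$. The following block does this. In the rest of this subsection we identify a plane in $\R^3$ with $\mathbb C$. For $U=\BB_1$, we can solve \eqref{e:flow} within that plane.

\begin{lemma}\label{l:zig}
Let $U=\BB_1$, let $n\ge1$ be an integer, and let $r\ge21^n$. There is a planar block $z$ of length $M=3^n$ with $|z_k(0)|=r$ for all $k$ and
\[
n<T(z)\le n+3,\qquad r^2-189n\le|p(z)|^2\le r^2 .
\]
\end{lemma}

\begin{proof}
For $0\le j\le n$, let $\Lambda_j(k)$ equal $(-1)^k$ at the multiples of $3^j$ and be affine in between. Put
\[
x_k(t)=\sum_{j=0}^n\min\{1,(j+1-t)_+\}\,\Lambda_j(k),\qquad 0\le k\le M .
\]
Let $d_k\in\{1,2\}$ be the degree of $k$. Then $\Delta\Lambda_j(k)=-2d_k3^{-j}(-1)^k$ if $3^j$ divides $k$, and $\Delta\Lambda_j(k)=0$ otherwise. For $j<t<j+1$ we have $\dot x=-\Lambda_j$. Hence $x$ solves the scalar signum flow, and $r+\mathrm ix$ is a planar block.

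Let $z$ be a planar block with $z_k(0)=r\exp(\mathrm ix_k(0)/r)$. Its initial distance from $r+\mathrm ix$ is at most $(n+1)^2/(2r)$. By Lemma~\ref{l:basic}(iii), corresponding edge vectors of the two blocks differ at all times by at most $3^{n/2}(n+1)^2/r\le3^{-n}$. At time $n$ the edges of $z$ thus have lengths in $[1/M,3/M]$. It follows that $\diam z(n)\le3$, and $n<T(z)\le n+3$ by \eqref{e:rest}.

Put $m_k=|\Delta z_k|$, so that $m_k\dot z_k=\Delta z_k$. We need a minimum principle: if $f$ is real and Lipschitz and $m_k\dot f_k\ge\Delta f_k$ on an interval before $T(z)$, then $\min_kf_k$ is nondecreasing there. Indeed, at almost every time the derivative of the minimum equals $\dot f_k$ for every minimizer $k$. If a minimizer has $m_k=0$, its neighbors are minimizers too. Since not all $m_k$ vanish, some minimizer has $m_k>0$, and there $\dot f_k\ge0$. Applied to linear functions of $z$, the principle shows that the convex hull of the agents cannot grow. In particular $|p(z)|\le r$.

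Fix $j<n$ and $t\in(j,j+1)$, and put $P=3^{j+1}$. The edges of $z$ have length at most $3\cdot3^{-j}+3^{-n}\le12/P$. Thus
\[
G_k:=\sum_{l\sim k}|z_l-z_k|^2\le144d_k/P^2 .
\]
If $P$ divides $k$, then $m_k\ge2d_k/P-d_k3^{-n}\ge d_k/P$. Let $\psi_k=144\,\bar k(P-\bar k)/P^2\in[0,36]$, where $\bar k$ is the residue of $k$ modulo $P$. If $\bar k\ne0$, then $G_k+\Delta\psi_k\le0$. If $\bar k=0$, then $G_k+\Delta\psi_k\le144d_k/P\le144m_k$. So $f_k=|z_k|^2+\psi_k+144t$ satisfies
\[
m_k\dot f_k-\Delta f_k=144m_k-G_k-\Delta\psi_k\ge0 .
\]
By the minimum principle, $\min_k|z_k|^2$ drops by at most $180$ on $[j,j+1]$. Hence $|z_k(n)|^2\ge r^2-180n$ for all $k$. Finally, $p(z)$ is a convex combination of the points $z_k(n)$, which have diameter at most $3$. Therefore $|p(z)|^2\ge r^2-180n-9$.
\end{proof}

\begin{theorem}\label{th:ballblocks}
Let $U=\BB_1$. For every large integer $\rho$ there is a planar block $x$ of length at most $\exp(C\rho^2)$ with
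\[
\|x(0)\|\le\rho,\qquad|p(x)|\ge3\rho/4,\qquad\rho^2/2000\le T(x)\le\rho^2 .
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor\log_{21}(\rho/2)\rfloor$. Start with the block of length one that rests at $\rho$. Suppose that $x$ is a planar block with
\begin{equation}\label{e:ind}
\|x(0)\|\le\rho,\qquad r:=|p(x)|\ge3\rho/4,\qquad T(x)\le\rho^2,\qquad\ell\le\exp(\rho^3/4).
\end{equation}
Its roughness is at most $q=\rho^3$, and $r\le\rho$ because convex hulls cannot grow. Take $z$ from Lemma~\ref{l:zig}, and let $x^k$ be the rotated copy of $x$ that meets at $z_k(0)$. For the ball, $\Omega(s)\le Cs^{1/16}$. So Lemma~\ref{l:comp}(d), with $B=\rho^2$ and $Q$ a fixed power of $\rho$, has error at most $1/\rho$. The composition $y$ starts in $\BB_\rho$, and
\[
|p(y)|^2\ge r^2-191n,\qquad n/2\le T(y)-T(x)\le5n,\qquad\ln(\ell'/\ell)\le Cn .
\]
For large $\rho$, the conditions \eqref{e:ind} therefore persist for $\lfloor\rho^2/(500n)\rfloor$ steps. The last block has the required properties.
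\end{proof}

\subsection{Upper bounds on the meeting time}

\begin{lemma}\label{l:upper}
On the ring with $N$ vertices, every solution of \eqref{e:flow} with $\|x(0)\|\le R$ satisfies $T(x)\le\Theta R$, where
\begin{equation}\label{e:Theta}
\Theta=\begin{cases}2N/\mu&\text{for every }U,\\ 1+\sqrt{2\ln(2N)}&\text{for }U=\BB_1,\\ 1/\mu&\text{for a rectangular box.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{e:rest}. For a box the coordinates decouple. While a coordinate is not constant along the ring, one of its maximizers has negative Laplacian, so its maximum decreases with speed at least $\mu$. Its minimum increases in the same way.

For the ball we use an exponential weight, in the spirit of \cite{Davies}. For $\lambda>0$ put $v=\dot x$, $\phi_i=\exp(\lambda^2|x_i|^2/4)$, $s_i=1-|v_i|^2\ge0$ and $W=\sum_i\phi_i|\Delta x_i|$. By \eqref{e:chain},
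\[
\tfrac d{dt}|\Delta x_i|=-\tfrac12\Delta s_i-\tfrac12\sum_{j\sim i}|v_j-v_i|^2 .
\]
If $s_i>0$, then $\Delta x_i=0$, and so $\Delta\phi_i\ge0$ by convexity. Hence $\sum_i\phi_i\Delta s_i=\sum_is_i\Delta\phi_i\ge0$. Write $[\,\cdot\,]$ for the difference across an edge and $\bar\phi$ for the mean of $\phi$ over its ends. Summation by parts and the inequality $[\phi][\ln\phi]\ge[\phi]^2/\bar\phi$ give
\begin{align*}
-\dot W&\ge\sum_{\text{edges}}\Big(\tfrac{\lambda^2}2\bar\phi\,|[x]|^2+[\phi][\ln\phi]+\bar\phi\,|[v]|^2\Big)\\
&\ge\lambda\sum_{\text{edges}}|[x]|\,\big(|[\phi]|+\bar\phi\,|[v]|\big)\ge-\lambda\sum_{\text{edges}}[x]\cdot[\phi v]=\lambda W .
\end{align*}
Thus $\Phi(x(t))\le4NR\exp(\lambda^2R^2/4-\lambda t)$. Take $t=R\sqrt{2\ln(2N)}$ and $\lambda=2t/R^2$. Then $\Phi(x(t))\le R/N$, and by \eqref{e:rest} the remaining time is at most $R$.
\end{proof}

\section{Network-based deployment}\label{s:net}

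We return to the protocol \eqref{e:sys}. A block placed on a short arc of the ring keeps its shape in spite of the finite gain, the leader and the delay.

\begin{lemma}\label{l:transfer}
Let $x$ be a block of length $\ell$ with $\ell$, $T(x)$ and $\|x(0)\|$ at most $N^{1/12}$. Let $e(0)$ equal $x(0)$ on $\ell+1$ consecutive agents and be affine on the rest of the ring. For every delay function, the restriction $y$ of the solution of \eqref{e:sys} to these agents satisfies
\[
\ell E(x-y)\le C'N^{-1/4}\qquad\text{on }[0,T(x)],
\]
where $C'$ depends only on $a$ and $K$.
\end{lemma}

\begin{proof}
Put $B=N^{1/12}$. Let $x^*$ solve \eqref{e:flow} on the ring, with $x^*(0)=e(0)$ and the long link kept affine. By \eqref{e:forced} and Lemma~\ref{l:basic}, we have $D_e\le C'B/N$ and $E(x^*-e)\le C'B^2/N$ on $[0,T(x)]$. The link edges of $x^*$ have length at most $4B/(N-\ell)$. So those of $e$ have length at most $C'BN^{-1/2}$. Lemma~\ref{l:basic}(iv) on the arc now gives $D_y\le C'BN^{-1/2}$, and Lemma~\ref{l:basic}(iii) gives $\ell E(x-y)\le C'B^3N^{-1/2}$.
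\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:poly}
There is an open and dense class of speed sets in $\R^3$, containing every strictly convex set that satisfies (P), with the following property. For each $U$ in the class there is $\alpha>0$ such that, for all $a,K>0$, all $\tau_M\ge0$ and all $N\ge N_0(U,a,K)$, some initial state of \eqref{e:sys} gives
\[
\|e(0)\|\le N^{-\alpha}\qquad\text{and}\qquad\|e(t)\|\ge N^\alpha\quad\text{at some time }t\ge N^\alpha
\]
for every delay function. In particular, $T_N(R,\eps)\ge N^\alpha$ for fixed $R,\eps>0$ and all large $N$.
\end{theorem}

\begin{proof}
Let $U_0\subset\BB_1$ be strictly convex and satisfy (P), and take the constants of Theorem~\ref{th:blocks}. Decrease $\kappa$ so that $2C\omega_0(2\kappa)\le r/2$, where $C$ is the constant in \eqref{e:shadow}. Let $U$ satisfy \eqref{e:near}, and let $x$ be the block of Theorem~\ref{th:blocks} with $g=\lfloor\ln N/(12\ln L)\rfloor$. Its length is at most $N^{1/12}$. For some $\alpha\in(0,1/24]$ depending only on $\beta$ and $L$, we have $\|x(0)\|\le N^{-3\alpha}$ for large $N$.

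Apply Lemma~\ref{l:transfer} to the dilation of $x$ by $N^{2\alpha}$. Then $\|e(0)\|\le N^{-\alpha}$. On the arc, the trajectory $N^{-2\alpha}e(N^{2\alpha}t)$ is admissible. We compare it with $x$ by Lemma~\ref{l:shadow}, with $B=2$ and $\zeta=O(N^{-1/8})$. Since $q$ is fixed, $q\zeta^{1/4}\le\kappa$ for large $N$, and the error in \eqref{e:shadow} is at most $r/2$. Hence
\[
\|e(N^{2\alpha})\|\ge\tfrac r2N^{2\alpha}\ge N^\alpha .
\]

The system \eqref{e:sys} is invariant under multiplying $U$ and $e$ by the same constant. So, with a smaller $\alpha$, the conclusion holds for all multiples of the sets satisfying \eqref{e:near}. These multiples contain a Hausdorff neighborhood of each multiple of $U_0$. The union of such open neighborhoods is dense by Lemma~\ref{l:dense}.
\end{proof}

\begin{remark}
Being open and dense, the class contains polytopes as well as smooth sets. It approaches every box, although boxes have bounded deployment time under the assumptions of Theorem~\ref{th:upper}. The proof uses the leader term only through the bound \eqref{e:forced}. The result is therefore unchanged with several leaders or agent-dependent delays. It even holds if every agent feeds back its own absolute error with gain $K$.
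\end{remark}

\begin{theorem}\label{th:slow}
Fix $a,K,R>0$ and $\tau_M\ge0$.
\begin{itemize}
\item[(i)] For every strictly convex speed set, $T_N(R,R/2)\to\infty$ as $N\to\infty$.
\item[(ii)] For $U=\BB_1$ and all large $N$, we have $T_N(R,R/2)\ge cR\sqrt{\ln N}$ with an absolute constant $c>0$. Initial errors in one plane suffice.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $g\ge1$. Lemma~\ref{l:game} gives a block with $|p(x)|=\sqrt g$, $T(x)=g$ and $\|x(0)\|\le\frac32\sqrt g$. After a dilation it starts in $\BB_R$ and meets at distance $2R/3$ from the origin at time $T=\frac23R\sqrt g$. By Lemmas~\ref{l:transfer} and~\ref{l:shadow}, the corresponding solution of \eqref{e:sys} has $\|e(T)\|>R/2$ for large $N$. Since $g$ is arbitrary, (i) follows.

(ii) Apply Theorem~\ref{th:ballblocks} with $\rho=\lfloor c'\sqrt{\ln N}\rfloor$, where the absolute constant $c'$ makes the length at most $N^{1/12}$. Dilate the block by $R/\rho$. It starts in $\BB_R$ and meets at distance at least $3R/4$ from the origin, at a time $T\in[R\rho/2000,R\rho]$. Its roughness is $O(\ln N)$. By Lemma~\ref{l:transfer}, the error in \eqref{e:shadow} is $O(N^{-1/64}\ln N)$. So $\|e(T)\|>R/2$ for large $N$.
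\end{proof}

The last theorem shows that these effects occur in closed loops that converge globally, with a prescribed final decay rate.

\begin{theorem}\label{th:upper}
Let $U$ satisfy \eqref{e:mu}. Given $\delta>0$, let $K=20\delta$, $a\ge100K/\mu^2$ and $K\tau_M\le\mu^2/400$. Then, with $\Theta$ from \eqref{e:Theta}, for all $N\ge3$ and $R,\eps>0$,
\[
T_N(R,\eps)\le\frac{101\,\Theta R}\mu+\frac1\delta\Big(\frac2\mu+\ln^+\frac2{K\eps}\Big).
\]
\end{theorem}

\begin{proof}
Write $\av\cdot$ for the average over the agents and $\bar e=\av e$. Put
\[
V=\frac bNE(e)+K|\bar e|^2,\qquad Y=\sqrt{KV},\qquad Y^*(t)=\max_{[t-2\tau_M,t]}Y .
\]
Split the command as $u_i=g_i+d$, where $g_i=b\Delta e_i-K\bar e$ and $d=K(\bar e(t)-e_o(t-\tau(t)))$. On the ring, $(\diam e)^2\le NE(e)/4$. Also $V=-\av{g\cdot e}\le\av{|g|}\,\|e\|$. These facts give
\begin{equation}\label{e:Y}
K\diam e\le0.315\mu Y,\qquad K\|e\|\le1.05Y,\qquad\av{|g|}\ge0.95Y .
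\end{equation}
Differentiation gives
\begin{equation}\label{e:Vdot}
\tfrac12\dot V=-\av{u\cdot\dot e}+d\cdot\dot{\bar e}.
\end{equation}
Let $m_i=\min\{|u_i|,\mu\}$. We have $m_i\le|\dot e_i|\le m_i/\mu$. The projection inequality $(u_i-\dot e_i)\cdot(\dot e_i-v)\ge0$ holds for all $v\in U$. Taking $v=0$ and $v=m_iu_i/|u_i|$ yields $u_i\cdot\dot e_i\ge|\dot e_i|^2$ and $u_i\cdot\dot e_i\ge m_i|u_i|$.

We first bound $d$. By \eqref{e:Vdot}, $|\dot{\bar e}|^2\le-\dot V+|d|^2$. By \eqref{e:Y}, $|d|\le2.1Y^*(t)$ on $[t-\tau_M,t]$. The Cauchy--Schwarz inequality then gives
\[
K|\bar e(t)-\bar e(t-\tau(t))|\le\sqrt{K\tau_M(1+4.41K\tau_M)}\;Y^*\le0.051\mu Y^* .
\]
Together with the first bound in \eqref{e:Y}, this gives $|d|\le0.366\mu Y^*$.

Suppose that $0<Y^*\le1.02Y$. Then $|d|\le0.374\mu Y$ and $\av{|u|}\ge0.576Y$. Let $A=\av{m|u|}$. Chebyshev's sum inequality gives $\av m\av{|u|}\le A$, so $d\cdot\dot{\bar e}\le0.65A$ and $\dot V\le-0.7A$. Jensen's inequality for the convex function $\int_0^s\min\{s',\mu\}\,ds'$ gives $A\ge\frac12\av{|u|}\min\{\av{|u|},\mu\}$. Since $\dot Y=K\dot V/(2Y)$, we obtain the Razumikhin-type condition (cf.\ \cite{Fridman})
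\begin{equation}\label{e:raz}
0<Y^*\le1.02Y\quad\Longrightarrow\quad\dot Y\le-1.1\,\delta\min\{Y,\mu\}.
\end{equation}

Let $\|e(0)\|\le R$ and $t_0=\Theta R\ge R$. By Lemma~\ref{l:upper}, a solution of \eqref{e:flow} started at $e(0)$ has zero energy from time $t_0$ on. By \eqref{e:forced} and Lemma~\ref{l:basic}, for $t\ge t_0$ we have $\frac bNE(e(t))\le4t+6Kt^2$. Also $|\bar e(t)|\le2t$. Hence $Y(t)\le1+4Kt$ for $t\ge t_0$.

Put $t_*=(101t_0+2/\delta)/\mu$. Let $Z$ solve $\dot Z=-\delta\min\{Z,\mu\}$ on $\R$ with $Z(t_*)=\mu$. Then $Z(t_0)\ge2+5Kt_0$, and $Z(t-2\tau_M)\le1.01Z(t)$ for all $t$. It follows that $Y<Z$ on $[t_0,t_0+2\tau_M]$. At a first later time with $Y=Z$ we would have $Y^*\le1.01Y$. By \eqref{e:raz} and continuity, $Y-Z$ would be decreasing just before that time, which is impossible. So $Y<Z$ for all $t\ge t_0$. By \eqref{e:Y},
\[
\|e(t)\|\le\frac2K\exp(-\delta(t-t_*)),\qquad t\ge t_*,
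\]
which proves the theorem.
\end{proof}

\begin{remark}
The comparison with $Z$ can also be started at $t=0$. Under the assumptions of Theorem~\ref{th:upper}, it bounds the deployment time in terms of $Y(0)$, uniformly in $N$ and for every $U$. Since $Y$ is a discrete $\mathcal H^1$ norm, an analysis in $\mathcal H^1$, as in \cite{Wei}, does not detect Theorems~\ref{th:poly} and~\ref{th:slow}. The initial errors constructed there are bounded for each agent but large in $\mathcal H^1$.
\end{remark}

\section{Example}\label{s:ex}

For any $\eps>0$, consider the smooth and strictly convex speed set
\[
U_\eps=\big\{u\in\R^3:\ |u|^4+\eps\big(u_1^4+u_2^4+(u_1+2u_2+u_3)^4\big)\le1\big\}.
\]
It tends to the unit ball as $\eps\to0$. We check that it satisfies (P).

Use the coordinates $l_1=u_1$, $l_2=u_2$, $l_3=u_1+2u_2+u_3$, and write a plane $\theta^\perp$ as $\sum_kc_kl_k=0$ with $c\ne0$. If (P) fails for this plane, the proof of Lemma~\ref{l:dense} shows that $\sum_kb_kl_k^3$ vanishes on it, where
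\[
(b_1,b_2,b_3)=(c_1+c_3,\ c_2+2c_3,\ c_1+2c_2+6c_3)\ne0 .
\]
The cubes of three pairwise independent linear forms on a plane are linearly independent, so some $c_k$ is zero. The vanishing then forces $(b_k)$ to be a nonzero multiple of $(c_k^3)$. If $c_1=0$ or $c_2=0$, this gives $c_3=0$ and then $c=0$. If only $c_3$ is zero, it gives both $c_1=-2c_2$ and $c_1^2=c_2^2$. Each case is impossible, so (P) holds.

Fix $R>0$ and a small $\eps>0$, and choose gains and a delay bound that satisfy Theorem~\ref{th:upper} with $\mu=1/2$. Then $T_N(R,R/2)$ is bounded for the cube inscribed in $\BB_1$. It is of exact order $\sqrt{\ln N}$ for $\BB_1$. For $U_\eps$ and large $N$, it lies between $N^\alpha$ and a constant times $N$.

\section{Conclusion}\label{s:con}

Under a nearest-point speed limiter, the scalability of PDE-based deployment depends on the shape of the speed set. With suitable gains and a small delay, a box gives a deployment time independent of $N$, and the ball loses a factor of exact order $\sqrt{\log N}$. No strictly convex symmetric set gives a bounded time, and a generic symmetric set in 3D amplifies errors by a power of $N$.

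These are asymptotic worst-case results. The proofs give no numerical value of $\alpha$ or $N_0$, and they do not cover random initial errors. The best exponent remains open. So does the exact order for strictly convex sets, other than balls, that violate (P).

\end{document}
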